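\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\title{A Sharp Consistency Threshold for\\ Landmark-based Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LSC algorithm of Chen and Cai links each of $n$ data points to its $K$ nearest neighbors among $m$ random anchors. It is run with a small constant $K$, a regime in which the usual nearest neighbor graph is disconnected. We determine exactly when LSC is consistent in this regime. For samples from a continuous positive density on a smooth domain in $\R^d$, $d\ge2$, for every fixed $K\ge2$, and as $m\to\infty$, the algorithm is consistent if and only if
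\[
m=o\big(n^{1-1/(3K+d-1)}\big).
\]
Under this condition its eigenvalues, eigenvectors and clusters converge to those of a weighted Neumann Laplacian. The clusters need not be separated, and separated clusters are recovered exactly. When the condition fails, leading eigenvectors supported on just $K$ points appear. The exponent comes from Gale's lemma on points in hemispheres, and the main step is a matching isoperimetric inequality for higher order Voronoi diagrams.
\end{abstract}

\section{Introduction and Motivation}

Spectral clustering represents a data set by a few eigenvectors of a graph Laplacian and applies $k$-means to this representation \cite{tutorial}. For $n$ independent samples from a density, it is called consistent if its output approaches a partition of the underlying domain. Consistency holds for geometric graphs and for $K$ nearest neighbor ($K$NN) graphs whose degrees grow somewhat faster than $\log n$ \cite{GTS,CGT}.

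For large data sets the graph is often replaced by one that passes through $m\ll n$ anchors. The standard construction is that of Liu, He and Chang \cite{LHC}, in which each data point keeps only its $K$ nearest anchors. The resulting clustering method is the LSC algorithm of Chen and Cai \cite{LSC}.

De Kergorlay and Higham \cite{dKH} pointed out that LSC has no consistency guarantee. They proved one for a different algorithm, AnchorNN, which clusters the $K$NN graph of the anchors alone. Their theorem requires clusters separated by a positive distance and $K\ge C\log m$. In their experiments LSC appeared to be the less sensitive of the two methods to the choice of $K$. Other analyses of landmark methods concern dense kernels: Shen and Wu \cite{SW} prove spectral convergence for diffusion through landmarks with a Gaussian kernel, and the perturbation bounds of He, Ma, Kang and Yang \cite{HMKY} assume that the kernel matrix has not been sparsified. We know of no earlier consistency result for the sparse construction with fixed $K$.

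We show that two nearest anchors are enough, and we find exactly how many anchors may then be used. Theorem~\ref{thm:main} proves consistency of LSC for each fixed $K\ge2$ when $m=o(n^{1-1/(3K+d-1)})$, without any separation of the clusters. Theorem~\ref{thm:converse} proves that this condition is necessary. No logarithmic factor separates the two results. The contrast with AnchorNN arises because the data points that are not anchors supply the edges that a $K$NN graph lacks.

With $K$ fixed, the neighborhood of a vertex remains random in the limit, so the problem is one of stochastic homogenization. Such limits are known for geometric graphs on stationary Poisson clouds \cite{BC,AV} and for random walks on stationary point processes \cite{Fag}. On the lattice, Flegel, Heida and Slowik \cite{FHS} obtain spectral convergence from negative moments of path conductances. We use that principle, along with the classical methods of correctors and oscillating test functions \cite{JKO}. The difficulty particular to LSC is that a single weakly attached group of anchors, anywhere in the sample, corrupts the spectrum. We must therefore find the most likely such group among all shapes and scales. The nearest precedent is the work of Calka and Chenavier \cite{CC} on the smallest cells of an ordinary Voronoi tessellation.

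\section{The LSC Algorithm}

Let $X_n\subset\R^d$ consist of $n$ data points, and let $Y_m\subset X_n$ be the anchors. For $x\in\R^d$, let $\cN(x)$ be the set of the $K$ anchors nearest to $x$, with ties broken lexicographically. An anchor counts as its own nearest anchor. Given a bandwidth $b\in(0,\infty]$, define the $n\times m$ matrix
\[
Z_{xy}:=\frac{\mathbf 1(y\in\cN(x))\exp(-|x-y|^2/2b^2)}{\sum_{y'\in\cN(x)}\exp(-|x-y'|^2/2b^2)}.
\]
Let $D$ be the diagonal matrix of its column sums. The LSC affinity matrix is $W:=ZD^{-1}Z^T$, which is symmetric, stochastic and positive semidefinite. We write $0=\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $I-W$.

\begin{algorithm}
\caption{LSC with random anchors \cite{LSC}}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$m$, $K$, $k$, $X_n$}
\Output{a labeling of $X_n$ by $1,\dots,k$}
draw a uniformly random $m$-subset $Y_m$ of $X_n$, and form $Z$\;
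compute eigenvectors $v_1,\dots,v_k$ of $I-W$ for $\lambda_1,\dots,\lambda_k$, with $n^{-1}v_i^Tv_j=\delta_{ij}$\;
embed each $x\in X_n$ as $\mathbf v(x):=(v_1(x),\dots,v_k(x))$\;
find optimal $k$-means centers for the embedded points\;
label $x$ by the center nearest to $\mathbf v(x)$\;
\end{algorithm}

The eigenproblem has size $m$. The eigenvalues $\lambda_j<1$ are those of the first of the quadratic forms
\begin{equation}\label{eq:forms}
\begin{aligned}
u^T(D-Z^TZ)u&=\frac12\sum_{x,y,y'}Z_{xy}Z_{xy'}(u(y)-u(y'))^2,\\
u^TDu&=\sum_{x,y}Z_{xy}u(y)^2
\end{aligned}
\end{equation}
relative to the second, where $u:Y_m\to\R$. If $u$ is an eigenvector of this pair with eigenvalue $\lambda$, then $Zu$ is an eigenvector of $I-W$, and $|Zu|^2=(1-\lambda)u^TDu$.

Let $\widehat G$ be the graph on $Y_m$ that joins two anchors when both belong to $\cN(x)$ for some $x\in X_n$. By \eqref{eq:forms}, the multiplicity of the eigenvalue $0$ is the number of components of $\widehat G$. We call a set $S$ of $K$ anchors an \emph{island} if $\cN(x)=S$ for $x\in S$, while $\cN(x)\cap S=\emptyset$ for every other data point. The indicator of an island is an eigenvector of $I-W$ with eigenvalue $0$.

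\section{Consistency of LSC}

\subsection{Setting for Consistency Analysis}

Fix $d\ge2$ and $K\ge2$. Let $\Omega\subset\R^d$ be a bounded open set with $C^2$ boundary, not necessarily connected. Let $\nu$ be a probability measure on $\Omega$ whose density $q$ is continuous and positive on $\overline\Omega$, and let $X_n$ be an i.i.d.\ sample from $\nu$. We may take $Y_m$ to be its first $m$ points. We assume that, as $n\to\infty$,
\begin{equation}\label{eq:band}
m\to\infty\qquad\text{and}\qquad b\,m^{1/d}/\log m\to\infty .
\end{equation}
This includes every fixed bandwidth, and equal weights ($b=\infty$). The bandwidth may depend on the data if \eqref{eq:band} holds in probability. The abbreviation w.h.p.\ means with probability tending to one.

Let $0=\mu_1\le\mu_2\le\cdots$ be the eigenvalues in $L^2(\nu)$ of the form
\[
\cE(f):=\int_\Omega|\nabla f|^2q^{1-2/d}\,dx,\qquad f\in H^1(\Omega),
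\]
with orthonormal eigenfunctions $f_1,f_2,\dots$. The associated operator is $-q^{-1}\operatorname{div}(q^{1-2/d}\nabla\,\cdot\,)$ with Neumann boundary conditions. Fix $k\ge2$ with $\mu_k<\mu_{k+1}$, so that $\mathbf f:=(f_1,\dots,f_k)$ is determined up to an orthogonal map. A \emph{continuum clustering} is the preimage under $\mathbf f$ of the Voronoi partition generated by optimal $k$-means centers for the image measure $\mathbf f_\#\nu$.

\begin{defn}[Consistency]
LSC is \textbf{consistent} if the proportion of data points that it mislabels, minimized over continuum clusterings and permutations of the labels, tends to $0$ in probability. This must hold whichever valid eigenvectors and optimal centers are used in Algorithm~1.
\end{defn}

Along subsequences, this gives the weak convergence of clusters used to define consistency in \cite{GTS,dKH}.

\subsection{Main Result}

Throughout the paper,
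\[
N:=3K+d-1 .
\]

\begin{thm}[Consistency of LSC]\label{thm:main}
There is a constant $\sigma\in(0,\infty)$, depending only on $d$ and $K$, such that the following hold whenever $m=o(n^{1-1/N})$.
\begin{enumerate}
\item[(i)] For every $j$, $m^{2/d}\lambda_j\to\sigma\mu_j$ in probability.
\item[(ii)] $\min_{O\in O(k)}n^{-1}\sum_{x\in X_n}|\mathbf v(x)-O\mathbf f(x)|^2\to0$ in probability.
\item[(iii)] LSC is consistent.
\item[(iv)] If $\Omega$ has exactly $k$ components, then w.h.p.\ the output of LSC is precisely the partition of $X_n$ by these components.
\end{enumerate}
\end{thm}

\begin{thm}[Sharpness]\label{thm:converse}
Suppose that $m/n^{1-1/N}$ does not tend to $0$. Then, for every $j\ge1$, the probability that there are at least $j$ islands does not tend to $0$. It tends to $1$ if $m/n^{1-1/N}\to\infty$. Consequently, statement (i) fails for every $j$ with $\mu_j>0$, and LSC is not consistent.
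\end{thm}

In particular, $K=2$ suffices in every dimension if $m=o(n^{6/7})$. For $m=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, a fixed $K\ge2$ gives consistency exactly when
\[
3K+d-1>\frac1{1-\alpha}.
\]
The limit depends on $K$ only through the scalar $\sigma$, so the limiting clusters do not depend on $K$ at all. This agrees with the robustness seen in \cite{dKH}. The density weight $q^{1-2/d}$ is the one obtained in \cite{CGT} for the full $K$NN graph with diverging $K$.

The number $N$ has a geometric meaning. To hide $K$ anchors from all distant data points, there must be $K$ other anchors in front of them in every direction. By Gale's lemma \cite{Gale}, this can be arranged with $2K+d-1$ further anchors. An island can therefore form when $N$ neighboring data points are all chosen as anchors, and this happens at about $n(m/n)^N$ places.

Theorem~\ref{thm:main} requires us to show that no other obstruction is more likely. The competitors include elongated cells, tight groups of anchors separated by thin interfaces, and configurations that use $\partial\Omega$ as a shield. One deterministic inequality, Proposition~\ref{prop:cut}, controls all of them. It also yields the Sobolev inequality that excludes small spurious eigenvalues.

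\section{Summary}

With a fixed number $K\ge2$ of nearest anchors, LSC has the same continuum limit, up to a scalar, as full nearest neighbor spectral clustering, provided that $m=o(n^{1-1/(3K+d-1)})$. This condition cannot be weakened. Appendix~\ref{app:prelim} develops the geometric and probabilistic estimates, Appendix~\ref{app:proofs} proves the two theorems, and Appendix~\ref{app:further} comments on their scope.

\begin{thebibliography}{99}
\bibitem{AV} S.~Armstrong and R.~Venkatraman. Quantitative homogenization and large-scale regularity of Poisson point clouds. Preprint, 2023.
\bibitem{BC} A.~Braides and M.~Caroccia. Asymptotic behavior of the Dirichlet energy on Poisson point clouds. \emph{J. Nonlinear Sci.}, 33, 2023.
\bibitem{CGT} J.~Calder and N.~Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. arXiv:1910.13476.
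\bibitem{CC} P.~Calka and N.~Chenavier. Extreme values for characteristic radii of a Poisson--Voronoi tessellation. \emph{Extremes}, 17:359--385, 2014.
\bibitem{LSC} X.~Chen and D.~Cai. Large scale spectral clustering with landmark-based representation. \emph{Proc. AAAI}, 2011.
\bibitem{dKH} H.-L.~de Kergorlay and D.~J.~Higham. Consistency of anchor-based spectral clustering. arXiv:2006.13984.
\bibitem{Fag} A.~Faggionato. Stochastic homogenization of random walks on point processes. arXiv:2009.08258.
\bibitem{FHS} F.~Flegel, M.~Heida and M.~Slowik. Homogenization theory for the random conductance model with degenerate ergodic weights and unbounded-range jumps. arXiv:1702.02860.
\bibitem{Gale} D.~Gale. Neighboring vertices on a convex polyhedron. In \emph{Linear Inequalities and Related Systems}, pages 255--263. Princeton, 1956.
\bibitem{GTS} N.~Garc\'ia Trillos and D.~Slep\v cev. A variational approach to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.}, 45:239--281, 2018.
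\bibitem{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Math.\ 1730. Springer, 2000.
\bibitem{HMKY} J.~He, G.~Ma, J.~Kang and Y.~Yang. Scalable Bayesian inference for heat kernel Gaussian processes on manifolds. arXiv:2405.13342.
\bibitem{JKO} V.~V.~Jikov, S.~M.~Kozlov and O.~A.~Oleinik. \emph{Homogenization of Differential Operators and Integral Functionals}. Springer, 1994.
\bibitem{LHC} W.~Liu, J.~He and S.-F.~Chang. Large graph construction for scalable semi-supervised learning. \emph{Proc. ICML}, 2010.
\bibitem{PY} M.~D.~Penrose and J.~E.~Yukich. Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.}, 13:277--303, 2003.
\bibitem{SW} C.~Shen and H.-T.~Wu. Scalability and robustness of spectral embedding: landmark diffusion is all you need. arXiv:2001.00801.
\bibitem{tutorial} U.~von Luxburg. A tutorial on spectral clustering. \emph{Stat. Comput.}, 17:395--416, 2007.
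\end{thebibliography}

\appendix
\section{Preliminary results}\label{app:prelim}

Positive constants $c,C$ may change from line to line and may depend on $d,K,\Omega,q$. Logarithms are to base $2$, and $B_L:=B(0,L)$. We write $|\cdot|$ for volume, or for $(d-1)$-dimensional measure on a hyperplane.

\subsection{The volume of a cut}

Let $\HH$ be either $\R^d$ or an open half-space. Let $Q\subset\HH$ be a set of $J\ge N$ points with distinct pairwise distances. In this subsection, $\cN(x)$ consists of the $K$ points of $Q$ nearest to $x$. A \emph{cut} is a partition $Q=S\cup T$ into two nonempty sides. Put
\begin{align*}
U&:=\{x\in\HH:\dist(x,S)<\dist(x,T)\},\\
U^+&:=\{x\in\HH:\cN(x)\text{ meets }S\},\\
M&:=\{x\in\HH:\cN(x)\text{ meets both }S\text{ and }T\}.
\end{align*}
Then $U\subset U^+$, and $U^+\subset U\cup M$ up to a null set. A data point links the two sides exactly when it falls in $M$. The cut is \emph{bounded} if $U^+$ is bounded, and \emph{closed} if $M\cap Q=\emptyset$.

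Let $r_j(y)$ be the distance from $y\in Q$ to its $j$th nearest other point. Let $e_1<e_2<\cdots$ be the edge lengths of the minimum spanning tree of $Q$. Thus $e_j\le r$ if and only if some forest on $Q$ has $j$ edges of length at most $r$. In particular, $e_j\le r_j(y)$. In a closed cut, $\cN(y)$ lies on the same side as $y$, so $r_{K-1}(y)$ is less than the distance from $y$ to the other side.

With $\kappa:=1-1/d$ and $\eta:=1/(3d)$, define
\begin{align*}
V_1&:=e_2\cdots e_{d+1},&\Phi_1&:=e_1V_1^\kappa,\\
V_2&:=e_{3K-1}\cdots e_{N-1},&\Phi_2&:=e_{2K-1}^{1-\eta}\,e_{2K}^\eta\,V_2^\kappa,\\
V_3&:=e_{2K-1}\cdot e_{3K-1}\cdots e_{N-2},&\Phi_3&:=e_{2K-2}V_3^\kappa .
\end{align*}
Each $V_i$ has $d$ factors, and $\Phi_i\le V_i$.

\begin{prop}\label{prop:cut}
A bounded cut satisfies $|M|\ge cJ^{-9}\Phi_i$ in each of the following cases: $i=1$ always; $i=2$ if the cut is closed and $\HH=\R^d$; and $i=3$ if the cut is closed and $\HH$ is a half-space.
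\end{prop}

The proof uses two lemmas.

\begin{lemma}\label{lem:box}
In the same three cases, $|U^+|\ge cV_i$.
\end{lemma}

\begin{proof}
Let $s\in S$ and $t\in T$ realize $\dist(S,T)$. Put $s$ at the origin, and list the other points as $y_1,y_2,\dots$ with increasing norms $r_j$. A point $y$ is farther from $x$ than $s$ is when $x\cdot y<|y|^2/2$.

Given $i$, choose orthonormal coordinates in which $y_{i+l-1}$ lies in the span of the first $l$ axes, for $l=1,\dots,d$. On the box
\[
P_i:=\{x:|x_l|<r_{i+l-1}/(2d),\ l=1,\dots,d\}
\]
we have $|x\cdot y_j|<r_j^2/2$ for all $j\ge i$. So all these $y_j$ are farther away than $s$.

For $x\in P_2$, only $y_1$ can be as close as $s$, so $s\in\cN(x)$. At least half of $P_2$ lies in $\HH$. This proves case 1.

In a closed cut $y_1,\dots,y_{K-1}\in S$, so at most $2K-1$ of $y_1,\dots,y_{3K-2}$ lie in $T$. Each of these is as close as $s$ to at most one of $x$ and $-x$. Hence, for $x\in P_{3K-1}$, one of $\pm x$ has at most $K-1$ points of $T$ as close as $s$, and so it lies in $U^+$. This proves case 2.

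In case 3 we may assume $\HH\supset\{x_d\ge0\}$. Construct a box in $\R^{d-1}$ in the same way from the projections of $y_{3K-1},\dots,y_{N-2}$, with half-sides $r_{3K-1}/(4d),\dots,r_{N-2}/(4d)$. Take $x'$ in this box and $0<x_d<|t|/4$. For $y\in T$, the last coordinate contributes less than $|y|^2/4$ to $(\pm x',x_d)\cdot y$. Thus the points $y_j\in T$ with $j\ge3K-1$ are farther than $s$ from both of $(\pm x',x_d)$, and each other point of $T$ is farther from at least one of them. As before, one of $(\pm x',x_d)$ lies in $U^+$. Finally $|t|\ge e_{2K-1}$, because the edge $st$ and the stars on $\cN(s)$ and $\cN(t)$ form a tree.
\end{proof}

For $s\in S$ and $t\in T$, let $F(s,t)$ be the convex set of $x\in\HH$ for which $s$ and $t$ are both nearest points of $Q$. When it has positive area we call it a \emph{facet}, with \emph{ends} $s,t$ and normal $\mathbf n_F:=(t-s)/|t-s|$. Let $a$ be the total area of the facets of a bounded cut. Every line meeting $U$ contains a ray in $\HH$ that starts in $U$ and leaves it. Hence every projection $\pi_\omega U$ along a unit vector $\omega$ has area at most $a$. The Loomis--Whitney inequality then gives
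\begin{equation}\label{eq:LW}
|U|^{d-1}\le a^{d-1}|\pi_\omega U|\le a^d.
\end{equation}

\begin{lemma}\label{lem:facet}
If a facet $F=F(s,t)$ of a bounded cut has $|F|\ge\theta a$, where $0<\theta\le1$, then for $y=s$ and for $y=t$,
\[
\min\{r_{K-1}(y),|s-t|\}\le\tau(\theta):=CJ\theta^{-2}|M|/a.
\]
\end{lemma}

\begin{proof}
We use the following elementary Remez inequality. If $f\ne0$ is affine on a bounded convex set $F'\subset\R^{d-1}$, then
\begin{equation}\label{eq:remez}
\big|\{x\in F':|f(x)|\le\epsilon\sup\nolimits_{F'}|f|\}\big|\le4d\epsilon|F'|.
\end{equation}
It follows by using polar coordinates about a maximizer of $|f|$.

Choose coordinates with $s=(0,-\beta)$ and $t=(0,\beta)$, so that $F\subset\R^{d-1}$. The interior of the cone with base $F$ and apex $s$ lies in $U$, so its projections have area at most $|F|/\theta$. Projecting onto $\R^{d-1}$ gives $|\mathrm{conv}(F\cup\{0\})|\le|F|/\theta$. Projecting along a unit vector $\omega\in\R^{d-1}$ gives a cone of height $\beta$ over the projection of $F$. It follows that $\beta\le(d-1)\theta^{-1}\mathrm{width}_\omega(F)$. These two facts and \eqref{eq:remez} show that every affine $f$ on $\R^{d-1}$ satisfies
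\begin{equation}\label{eq:extrap}
|f(0)|+\beta|\nabla f|\le C\theta^{-1}\sup\nolimits_F|f|.
\end{equation}

For $y=(y',y_d)\in Q\setminus\{s,t\}$, the function $f_y(x):=|x-y|^2-|x-s|^2$ is affine, and it is nonnegative on $F$. On $\R^{d-1}$ it equals $|y|^2-\beta^2-2x\cdot y'$. Since
\[
(|y|^2-\beta^2)^2+4\beta^2|y'|^2=|y-s|^2|y-t|^2,
\]
inequality \eqref{eq:extrap} gives $\sup_Ff_y\ge c\theta|y-s||y-t|$. Apply \eqref{eq:remez} with $\epsilon=1/(8dJ)$ to each $y$. We obtain $F_0\subset F$ with $|F_0|\ge|F|/2$ on which, for all these $y$,
\[
f_y\ge\theta'|y-s||y-t|,\qquad\theta':=c\theta/J\le1.
\]

Put $r:=r_{K-1}(t)$. Let $x\in F_0$, $0<\lambda<\min\{1/2,\theta'r/(8\beta)\}$ and $x_\lambda:=(1-\lambda)x+\lambda t\in\HH$. The triangle inequality gives $f_y(t)\ge-4\beta|y-s|$. Therefore
\[
f_y(x_\lambda)\ge|y-s|\big(\theta'|y-t|/2-4\lambda\beta\big)>0\quad\text{if }|y-t|\ge r.
\]
So at most $K-1$ other points, including $t$, are as close to $x_\lambda$ as $s$ is, and $t$ is strictly closer. Hence $s,t\in\cN(x_\lambda)$, and $x_\lambda\in M$. The points $x_\lambda$ fill a volume of at least $c|F|\theta'\min\{r,2\beta\}$. This proves the claim for $t$. Moving toward $s$ instead proves it for $s$.
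\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
If $|U^+|\le2|M|$, use Lemma~\ref{lem:box} and $V_i\ge\Phi_i$. Otherwise $|U|\ge cV_i$, and $\Lambda:=a/|U|^\kappa\ge1$ by \eqref{eq:LW}. The largest facet $F_1=F(s_1,t_1)$ has area at least $a/J^2$. Lemma~\ref{lem:facet} gives $e_1\le\tau(J^{-2})$, which proves case 1. In a closed cut, the stars on $\cN(s_1)$ and $\cN(t_1)$ give $e_{2K-2}\le\tau(J^{-2})$, which proves case 3.

In case 2 we claim that
\begin{equation}\label{eq:two}
e_{2K-1}\le CJ^9|M|/a,\qquad e_{2K}\le CJ^9\Lambda^{3d}|M|/a.
\end{equation}
These bounds give $e_{2K-1}^{1-\eta}e_{2K}^\eta\le CJ^9|M|/|U|^\kappa$, as required.

\emph{First bound.} The divergence theorem gives $\sum_F|F|\mathbf n_F=0$. So some facet $F_2=F(s_2,t_2)$ has $\mathbf n_{F_2}\cdot\mathbf n_{F_1}<0$ and $|F_2|\ge a/J^4$. Put $\tau:=\tau(J^{-4})$, and suppose that $e_{2K-1}>2\tau$. Then the forest formed by the stars on $\cN(s_1)$ and $\cN(t_1)$ cannot be extended by an edge of length at most $2\tau$. This forces $|s_1-t_1|>2\tau$. It also forces $s_2\in\cN(s_1)$ and $t_2\in\cN(t_1)$, since $s_2$ and $t_2$ have neighbors within distance $\tau$. Thus $t_2-s_2$ is within $2\tau$ of $t_1-s_1$. These two vectors then have positive inner product, a contradiction.

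\emph{Second bound.} Put $\theta:=J^{-2}\Lambda^{-d}$, and call $F$ large if $|F|\ge\theta a$. By \eqref{eq:LW},
\[
\sum_F|F|(\mathbf n_F\cdot\omega)_+\ge|\pi_\omega U|\ge a\Lambda^{-d}.
\]
Consequently,
\begin{equation}\label{eq:span}
\text{for every unit vector $\omega$, some large facet has }\mathbf n_F\cdot\omega\ge\theta.
\end{equation}
Now put $\tau:=\tau(\theta)$ and $\tau':=4K\tau/\theta=CJ^7\Lambda^{3d}|M|/a$, and suppose that $e_{2K}>\tau'$. Join two points on the same side of the cut if they are within distance $\tau$. Call a component of this graph a \emph{clump} if it contains an end of a large facet. Each clump has at least $K$ points, and spanning trees of the clumps have at most $2K-1$ edges in total. So there are at most three clumps, each of diameter less than $2K\tau$. In particular, there are at most two pairs of clumps on opposite sides.

Suppose that each such pair is more than $\tau'$ apart. Choose one vector $t-s$ from each pair. Since $d\ge2$, some unit vector $\omega$ has nonpositive inner product with the chosen vectors. Every large facet then has $\mathbf n_F\cdot\omega<4K\tau/\tau'=\theta$, contradicting \eqref{eq:span}.

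Otherwise an edge of length at most $\tau'$ joins two opposite clumps, which leaves at most $2K-2$ edges for the spanning trees. There are then exactly two clumps, with $K$ points each. Each equals $\cN(y)$ for every end $y$ of a large facet that it contains. By \eqref{eq:span}, the origin lies in the convex hull of the vectors $t-s$ of the large facets. Hence there are probability distributions on their $S$-ends and on their $T$-ends with equal means. Independent samples $s,s'$ and $t,t'$ from these distributions satisfy
\[
2\E|s-t|^2=\E|s-s'|^2+\E|t-t'|^2.
\]
This is impossible, because closedness gives $|s-s'|<|s-t|$ and $|t-t'|<|s-t|$. So \eqref{eq:two} holds.
\end{proof}

\subsection{Local connectivity}

Put $h:=m^{-1/d}$ and $\rho:=n/m$. Until the proof of Theorem~\ref{thm:converse}, we take $m$ large and assume the hypothesis of Theorem~\ref{thm:main}, which reads
\begin{equation}\label{eq:hyp}
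m\rho^{1-N}\to0 .
\end{equation}
We treat two models together. In the \emph{sample model}, $\cD:=h^{-1}\Omega$, $Y:=h^{-1}Y_m$ and $X:=h^{-1}X_n$. In the \emph{Poisson model}, $\cD:=\R^d$, the anchors $Y$ form a Poisson process of unit intensity, and we set $h=0$ and $\log m=\infty$. In both models the $j$-point intensities of $Y$ are at most $C^j$.

For distinct anchors, define
\[
R(y,y'):=\{x\in\cD:y,y'\in\cN(x)\},\qquad w(y,y'):=|R(y,y')|.
\]
Let $G_\ell$ be the graph on $Y$ whose edges are the pairs with $w\ge2^{-\ell}$.

Fix a $(1/d)$-separated set of \emph{sites} in $\cD$ whose unit balls cover $\cD$. In the Poisson model take $d^{-1}\mathbb Z^d$. We choose a large constant $A$, and then a large constant $\ell_{\min}$. For a site $z$ and a level $\ell\in[\ell_{\min},\log m]$, the \emph{window} is $B(z,5A\ell)$. If the window lies in $\cD$, put $\HH:=\R^d$. Otherwise, since $\partial\Omega$ is $C^2$, we can choose an open half-space $\HH$ such that, within the window, $\HH$ contains $\cD$ and $\HH\setminus\cD$ lies within $C\ell^2h$ of $\partial\HH$.

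Put $\delta:=2^{-\ell/(2d)}$, and note that $\ell^2h/\delta=o(1)$ uniformly in $\ell$. Consider a set of anchors $\{y,y',y_1,y_2,y_3\}\subset B(y,12\ell)$, where $y\ne y'$ and the $y_i$ are distinct but may coincide with $y$ or $y'$. Call it \emph{singular} if the distances from some point of the segment $[y,y']$ to $y_1,y_2,y_3$ differ by at most $2\delta$. We say that $z$ is \emph{$\ell$-regular} if:
\begin{enumerate}
\item[(R1)] every $x\in\cD$ has $K$ anchors within distance $\max\{\ell,|x-z|/(5A)\}-1$;
\item[(R2)] the window contains at most $\ell^{d+1}$ anchors;
\item[(R3)] the window does not contain $(10d+2)N$ disjoint singular sets.
\end{enumerate}

\begin{lemma}\label{lem:regular}
The probability that $z$ is not $\ell$-regular is at most $C2^{-4N\ell}$. In the sample model, the same bound holds conditionally on any positions of at most $2N$ specified anchors.
\end{lemma}

\begin{proof}
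Chernoff bounds and a union bound over sites show that (R1) or (R2) fails with probability at most $C\exp(-c\ell^d)$, with or without the conditioning.

We claim that singular configurations in the window have Lebesgue measure at most $\ell^C\delta$. Fix $y$ and $y'$. If at least two of the $y_i$ differ from both, cover $[y,y']$ by $C\ell/\delta$ intervals of length $\delta$. For each interval, two free points are confined to a spherical shell of volume at most $\ell^C\delta$. If instead two of the $y_i$ are $y$ and $y'$, then the point of the segment is within $\delta$ of its midpoint, and the third anchor is confined to one such shell. This proves the claim.

If (R3) fails, there are $10dN$ disjoint singular sets that avoid the specified anchors. The expected number of such families is at most $(\ell^C\delta)^{10dN}\le C2^{-4N\ell}$.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $z$ be $\ell$-regular. Let $G\supset G_\ell$ be a graph on $Y$ all of whose edges have $R(y,y')\neq\emptyset$.
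\begin{enumerate}
\item[(i)] If no component of $G$ lies in $B(z,A\ell)$, then any two anchors in $B(z,2\ell)$ are joined by a path of $G$ in $B(z,4A\ell)$. The regions $R$ of its edges lie in the window.
\item[(ii)] A component of $G$ that meets $B(z,2\ell)$ and lies in $B(z,2A\ell)$ lies in $B(z,A\ell)$.
\item[(iii)] Let $Q:=Y\cap B(z,4A\ell)$, and let $S\subset B(z,A\ell)$ be a component of $G$. Then
\begin{equation}\label{eq:cutw}
\Phi_1\le\ell^C\Big(\max_{s\in S,\,t\in Q\setminus S}w(s,t)+h\mathbf 1(\HH\ne\R^d)\Big).
\end{equation}
If $G=\widehat G$, the same bound holds for $\Phi_2$ when $\HH=\R^d$, and for $\Phi_3$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
By (R1), each point of $\HH\cap B(z,4A\ell)$ has $K$ anchors within distance $\ell$. Also, an edge of $G$ with an end in $B(z,4A\ell)$ has length at most $2\ell$, and its region lies in the window. By (R3), applied to a maximal disjoint family, all singular sets in the window lie in fewer than $(10d+2)N$ balls of radius $36\ell$. Call a point of $\HH\cap B(z,3A\ell)$ \emph{clear} if it is more than $40\ell$ from their centers.

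Let $y$ be an anchor within $2\ell$ of a clear point, and let $y'$ be an anchor within $10\ell$ of $y$. Move along $[y,y']\subset\HH$. At a point $x$ where the nearest anchor changes, two anchors tie. All others are more than $2\delta$ farther away, because $y$ belongs to no singular set in the window. Since $K\ge2$, the region $R$ of the tied pair contains $B(x,\delta)\cap\cD$, whose volume is at least $c\delta^d\ge2^{-\ell}$. Thus $y$ and $y'$ are joined in $G_\ell$ within $B(y,12\ell)$.

If $A$ is large enough, there is $r\in[A\ell/2,A\ell]$ for which all of $\HH\cap\partial B(z,r)$ is clear. There is also a clear radial segment from this sphere to radius $5A\ell/2$. Indeed, a hemisphere of directions stays in $\HH$, and each excluded ball blocks only a cap of angular radius $O(1/A)$. The union $\Sigma$ of $\HH\cap\partial B(z,r)$ and this segment is connected. By the preceding paragraph, the anchors within $2\ell$ of $\Sigma$ are all joined to each other within $B(z,4A\ell)$. One of them lies outside $B(z,2A\ell)$. The first vertex at which any path leaves $B(z,r)$ is also one of them. This proves (i) and (ii).

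For (iii), the nearest neighbor sets defined by $Q$ and by $Y$ agree on $\HH\cap B(z,3A\ell)$. The set of points that have $s$ among their $K$ nearest points of $Q$ is star-shaped about $s$. So $U^+$ lies within distance $\ell$ of $S$, and the cut $(S,Q\setminus S)$ is bounded. The set $M\cap\cD$ is covered by at most $\ell^{2d+2}$ regions $R(s,t)$, and $|M\setminus\cD|\le\ell^Ch\mathbf 1(\HH\ne\R^d)$. If $G=\widehat G$, the cut is closed because anchors are data points. Now apply Proposition~\ref{prop:cut}, noting that $N\le J\le\ell^{d+1}$.
\end{proof}

\begin{lemma}\label{lem:moments}
Compute $\Phi_i$ from $Q=Y\cap B(z,4A\ell)$, setting $\Phi_i=\infty$ if $Q$ has fewer than $N$ points.
\begin{enumerate}
\item[(i)] $\E\Phi_1^{-\gamma}\le\ell^C$ for $\gamma=d-1/4$.
\item[(ii)] $\E\Phi_3^{-\gamma}\le\ell^C$ for some $\gamma>\kappa(N-1)$.
\item[(iii)] In the sample model, let $\mathcal B$ be an event whose conditional probability, given any positions of at most $2N$ specified anchors, is at most $\epsilon$. Then $\E[\mathbf 1_{\mathcal B}\exp(-t\Phi_2)]\le\epsilon\ell^Ct^{1-N}$ for all $t>0$.
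\end{enumerate}
\end{lemma}

\begin{proof}
Let $j=N-1$. The $j$ shortest edges of the spanning tree form a forest on at most $2N$ anchors. Sum over all such forests, and integrate over one root in each tree and over the edge vectors. This bounds the law of $(e_1,\dots,e_j)$ by
\[
\ell^C\prod_{i\le j}e_i^{d-1}de_i\qquad\text{on }0<e_1<\dots<e_j<8A\ell.
\]
Restricting to $\mathcal B$ gains a factor $\epsilon$.

Let $\alpha_i$ be the sum of the exponents of $e_1,\dots,e_i$ in the monomial $\Phi$ under consideration, so that $\alpha_j=d$. In the variables $e_j$ and $x_i:=e_i/e_{i+1}\in(0,1)$,
\[
\Phi=e_j^d\prod_{i<j}x_i^{\alpha_i},\qquad
\prod_{i\le j}e_i^{d-1}de_i=e_j^{dj-1}de_j\prod_{i<j}x_i^{di-1}dx_i.
\]
Hence $\E\Phi^{-\gamma}\le\ell^C$ if $\gamma\alpha_i<di$ for all $i\le j$. Integrating over $e_j\in(0,\infty)$ shows that (iii) holds if $(N-1)\alpha_i<di$ for all $i<j$. It suffices to check these inequalities at the indices where $\alpha_i$ increases.

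For $\Phi_1$ we have $\alpha_i\le i$, which gives (i).

For $\Phi_2$, observe that
\[
d(2K-1)-(N-1)=(2d-3)(K-2)+2d-4\ge0.
\]
This settles $\alpha_{2K-1}=1-\eta$ and $\alpha_{2K}=1$. For $i=3K-2+l$ with $0\le l\le d$, we have $\alpha_i=1+l\kappa$. The difference $di-(N-1)\alpha_i$ is affine in $l$, positive at $l=0$, and zero at $l=d$. This gives (iii).

For $\Phi_3$ we need $\kappa(N-1)\alpha_i<di$. At $i=2K-1$ this reads
\[
\kappa(1+\kappa)(3K+d-1)<d(2K-1).
\]
Here the factor $N-1$ equals $3K+d-2$, so it is enough to prove the inequality with $3K+d-2$ in place of $3K+d-1$. For $K=2$ that is the true inequality $d^3-5d^2+11d>4$, and it persists for larger $K$ because $3\kappa(1+\kappa)<2d$. The case $i=2K-2$ follows, since $(2K-1)/(1+\kappa)\le2K-2$. For $i=3K-2+l$ with $0\le l\le d-1$, we have $\alpha_i=1+(l+1)\kappa$. The required inequality is affine in $l$. It holds at $l=0$ by the case $i=2K-1$, and at $l=d-1$ it reduces to $N-1>d$. This gives (ii).
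\end{proof}

Given $Y$, the other $n-m$ data points are independent. By Chernoff bounds and \eqref{eq:hyp}, w.h.p.
\begin{equation}\label{eq:data}
\begin{aligned}
\#(X\cap R(y,y'))&\ge c\rho\,w(y,y')&&\text{whenever }w(y,y')\ge(\log m)^2/\rho,\\
\#(X\cap B(z,1))&\le C\rho&&\text{for every site }z.
\end{aligned}
\end{equation}
Put $\ell_i:=2^{-i}(\log m)/N$ for $i\ge0$. Since $\rho\ge m^{1/(N-1)}$, \eqref{eq:data} implies that $\widehat G\supset G_\ell$ for all $\ell\le\ell_0$.

\begin{prop}\label{prop:conn}
W.h.p., every site $z$ is $\ell_1$-regular and no ball $B(z,A\ell_1)$ contains a component of $\widehat G$.
\end{prop}

\begin{proof}
There are $O(m)$ sites, so by Lemma~\ref{lem:regular} they are w.h.p.\ all regular at levels $\ell_0$ and $\ell_1$. Assume this and \eqref{eq:data}. Suppose that a component $S$ lies in one of the stated balls, and let $z$ now be a site within distance $1$ of $S$. By Lemma~\ref{lem:structure}(ii), $S\subset B(z,A\ell_0)$.

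There are $O(m^\kappa\log m)$ sites whose window at level $\ell_0$ is not contained in $\cD$. If $z$ is one of them, then Lemma~\ref{lem:structure}(iii) and \eqref{eq:data} give
\[
\Phi_3\le(\log m)^C(\rho^{-1}+h)\le(\log m)^Cm^{-1/(N-1)}.
\]
By Lemma~\ref{lem:moments}(ii) and Markov's inequality, w.h.p.\ this happens at none of those sites.

For the other sites we must avoid losing logarithms, so we use the smallest available window. Let $i$ be the largest index such that $\ell_i\ge\ell_{\min}$ and $z$ is regular at all the levels $\ell_0,\dots,\ell_i$. Repeated use of Lemma~\ref{lem:structure}(ii) gives $S\subset B(z,A\ell_i)$. By Lemma~\ref{lem:structure}(iii), one of at most $\ell_i^{2d+2}$ regions has volume at least $\ell_i^{-C}\Phi_2$ and contains no data point. Given $Y$, this has probability at most $\ell_i^C\exp(-c\rho\ell_i^{-C}\Phi_2)$.

For the index to equal $i$, either $z$ is not $\ell_{i+1}$-regular or $\ell_i<2\ell_{\min}$. By Lemma~\ref{lem:regular}, we may therefore apply Lemma~\ref{lem:moments}(iii) to this event with $\epsilon=C2^{-\ell_i}$. The total probability over these sites is at most
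\[
Cm\sum_{i:\,\ell_i\ge\ell_{\min}}2^{-\ell_i}\ell_i^C\rho^{1-N}\le Cm\rho^{1-N}\to0.\qedhere
\]
\end{proof}

\subsection{A Sobolev inequality}

For $u:Y\to\R$, let $\nabla_Ku(x)$ be the vector $(u(y))_{y\in\cN(x)}$ with its mean subtracted. We use the inner product $\langle g,g'\rangle:=K^{-1}\sum_yg_yg'_y$, so that $|\nabla_Ku(x)|^2$ is the variance of $u$ on $\cN(x)$. In the sample and Poisson models, respectively, set
\[
E(u;B):=\rho^{-1}\sum_{x\in X\cap B}|\nabla_Ku(x)|^2,\qquad E(u;B):=\int_B|\nabla_Ku(x)|^2dx.
\]
Let $\osc_zu$ be the oscillation of $u$ on the union of the sets $\cN(x)$ with $x\in\cD\cap B(z,4)$. Put $p:=6d/(3d+4)$. Then $2d/(d+2)<p<2$, so on a smooth bounded domain $W^{1,p}$ embeds compactly in $L^{p_1}$ for some $p_1>2$.

\begin{prop}\label{prop:sob}
In the sample model there are random variables $\Theta_n$, bounded in probability, such that w.h.p.\ every $u$ satisfies
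\begin{equation}\label{eq:sob}
\sum_z(\osc_zu)^2\le\Big(\sum_z(\osc_zu)^p\Big)^{2/p}\le\Theta_nh^{-4/3}E(u;\cD).
\end{equation}
In the Poisson model, fix $r<1$. Almost surely, for all large $L$, the same inequalities hold with the sums restricted to $z\in B_{rL}$ and with right side $CL^{4/3}E(u;B_L)$.
\end{prop}

\begin{proof}
Let $\bar\ell(z):=\lfloor\log m\rfloor$ if $B(z,5A\log m)\subset\cD$, and $\bar\ell(z):=\lfloor\log(1/h)\rfloor$ otherwise. Let $\ell(z)$ be the least integer level at which $z$ is regular and $G_\ell$ has no component in $B(z,A\ell)$. Lemma~\ref{lem:regular}, \eqref{eq:cutw} and Lemma~\ref{lem:moments}(i) give
\begin{equation}\label{eq:tail}
\PP(\ell(z)>\ell)\le\ell^C2^{-(d-1/4)\ell}\qquad\text{for integer levels }\ell\le\bar\ell(z).
\end{equation}
In the sample model there are $O(m)$ sites of the first kind and $O(h^{1-d}\log m)$ of the second. So w.h.p.\ $\ell(z)\le\bar\ell(z)$ for all $z$. Assume this, together with \eqref{eq:data} and the event of Proposition~\ref{prop:conn}. We claim that
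\begin{equation}\label{eq:path}
(\osc_zu)^2\le\ell(z)^C2^{\ell(z)}E\big(u;B(z,5A\ell(z))\big).
\end{equation}

Note that $(u(y)-u(y'))^2\le2K|\nabla_Ku(x)|^2$ for $x\in R(y,y')$. In the Poisson model, \eqref{eq:path} follows by summing along the paths of $G_{\ell(z)}$ from Lemma~\ref{lem:structure}(i), whose lengths are bounded by (R2). By \eqref{eq:data}, the same argument works in the sample model if $2^{\ell(z)}\le\rho/(\log m)^2$. In the remaining case $\ell(z)\ge\ell_0$, so $\rho\le N^2\ell(z)^22^{\ell(z)}$. We then use the paths of $\widehat G$ at level $\ell_1$. The region of each of their edges contains a data point, which has weight $\rho^{-1}$, and \eqref{eq:path} follows again.

A point lies in at most $C\ell^d$ windows of level $\ell$. Divide \eqref{eq:path} by $H_z:=\ell(z)^{C+d+2}2^{\ell(z)}$ and sum over $z$ to obtain
\[
\sum_z(\osc_zu)^2/H_z\le CE(u;\cD).
\]
Since $p/(2-p)=3d/4$, H\"older's inequality gives
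\[
\Big(\sum_z(\osc_zu)^p\Big)^{2/p}\le C\Big(\sum_zH_z^{3d/4}\Big)^{4/(3d)}E(u;\cD).
\]
As $3d/4<d-1/4$, \eqref{eq:tail} shows that $\E[H_z^{3d/4};\,\ell(z)\le\bar\ell(z)]\le C$. Markov's inequality now gives \eqref{eq:sob}. In the Poisson model we bound the sum of $H_z^{3d/4}$ by the ergodic theorem instead. There $\ell(z)=O(\log(2+|z|))$ by the Borel--Cantelli lemma, so the relevant windows lie in $B_L$.
\end{proof}

To pass to functions on $\cD$, let $u^\sharp(x)$ be the value of $u$ at the anchor nearest to $x$. Let $\bar u:=\sum_zu^\sharp(z)\chi_z$, where $(\chi_z)$ is a partition of unity on $\cD$ with uniformly bounded gradients and with $\chi_z$ supported in $B(z,2)$. For $x,x'\in\cD\cap B(z,1)$ and $y\in\cN(x)$,
\begin{equation}\label{eq:interp}
|u(y)-\bar u(x')|\le\osc_zu,\qquad|\nabla\bar u(x')|\le C\osc_zu.
\end{equation}

\subsection{The constant $\sigma$}

We work in the Poisson model. A \emph{cylinder function} $\varphi(Y)$ is a bounded continuous function of finitely many sums $\sum_{y\in Y}\chi(y)$ with $\chi\in C_c(\R^d)$. Write $u_\varphi(y):=\varphi(Y-y)$, and identify $\xi\in\R^d$ with the function $y\mapsto\xi\cdot y$. Define $\sigma$ by
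\begin{equation}\label{eq:sigma}
\sigma|\xi|^2=\inf_\varphi\E|\nabla_K(\xi+u_\varphi)(0)|^2.
\end{equation}
The infimum equals $\E|g_\xi|^2$, where $g_\xi$ is the projection of $\nabla_K\xi(0)$ onto the orthogonal complement in $L^2(\PP)$ of all the vectors $\nabla_Ku_\varphi(0)$. It is a finite, rotation invariant quadratic form in $\xi$, so $\sigma\in[0,\infty)$ is well defined. Moreover, $\E\langle g_\xi,\nabla_K\xi'(0)\rangle=\sigma\xi\cdot\xi'$.

Let $g_\xi(x)$ be the stationary extension of $g_\xi$. It is a vector indexed by $\cN(x)$ whose entries sum to zero. By Campbell's formula, the orthogonality says that $\varphi\int\mathbf 1(0\in\cN(x))g_\xi(x)_0\,dx$ has zero Palm expectation for every $\varphi$. The integral therefore vanishes almost surely under the Palm measure. Thus, almost surely,
\begin{equation}\label{eq:divfree}
\int\langle g_\xi(x),\nabla_Ku(x)\rangle\,dx=0\quad\text{for all finitely supported }u.
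\end{equation}

Fix an even $\psi\in C_c^\infty(B_1)$ with $0\le\psi\le1$. Put $\psi_L:=\psi(\cdot/L)$ and $\mathsf S_Lu:=|B_L|^{-1}u^\sharp*\psi_L$.

\begin{lemma}\label{lem:cell}
Almost surely, for every $\epsilon>0$ and all large $L$, every $u:Y\to\R$ satisfies
\[
\sigma|\nabla\mathsf S_Lu(0)|^2\le(1+\epsilon)|B_L|^{-1}E(u;B_L).
\]
\end{lemma}

\begin{proof}
By homogeneity, it suffices to take $L\to\infty$ and $u_L$ with $E(u_L;B_L)\le|B_L|$, and to find a subsequence along which the left side has limit at most $1$.

Choose $r<1$ with $\operatorname{supp}\psi\subset B_r$. Add constants so that $f_L(x):=L^{-1}\bar u_L(Lx)$ has mean zero on $B_r$. By Proposition~\ref{prop:sob} and \eqref{eq:interp}, $f_L$ is bounded in $W^{1,p}(B_r)$. A subsequence converges to some $f$ in $L^{p_1}(B_r)$, where $p_1>2$. The root mean square of $\osc_zu_L$ over the relevant sites is $O(L^{2/3})$. Hence
\[
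\nabla\mathsf S_Lu_L(0)\to\xi:=-|B_1|^{-1}\int f\nabla\psi.
\]
Apply \eqref{eq:divfree} to $u_L\psi_L$. This gives
\[
-L^{-d}\int\psi_L\langle g_\xi,\nabla_Ku_L\rangle
=\frac{L^{-d}}K\int\sum_{y\in\cN(x)}g_\xi(x)_y\,u_L(y)\big(\psi_L(y)-\psi_L(x)\big)\,dx.
\]
Almost surely $|y-x|=O(\log L)$ in all the nonzero terms. Replace $u_L(y)$ by $\bar u_L(x)$, and expand $\psi_L$ to first order. By Cauchy--Schwarz and the ergodic theorem for $|g_\xi|^2$, the error is $O(L^{-1/3}\log L)$. The right side becomes
\[
\int f_L(x)\nabla\psi(x)\cdot\mathbf j_\xi(Lx)\,dx,\qquad
\mathbf j_\xi(x):=\frac1K\sum_{y\in\cN(x)}g_\xi(x)_y(y-x).
\]
The field $\mathbf j_\xi$ is stationary and linear in $\xi$. It has mean $\sigma\xi$, and finite moments of every order less than $2$. By the ergodic theorem, $\mathbf j_\xi(L\,\cdot)$ converges weakly to $\sigma\xi$ in the dual of $L^{p_1}(B_r)$, almost surely for all $\xi$. So the right side tends to $-|B_1|\sigma|\xi|^2$. By Cauchy--Schwarz, the left side has absolute value at most $|B_1|\sqrt\sigma|\xi|+o(1)$. Therefore $\sigma|\xi|^2\le1$.
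\end{proof}

\section{Proofs of the theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Proposition~\ref{prop:conn} and \eqref{eq:data}, Lemma~\ref{lem:structure}(i) connects the anchors near each site. So the anchors in each component of $\Omega$ are connected in $\widehat G$. In the original coordinates, $\cN(x)\subset B(x,h\log m)$ for all $x\in\Omega$, so no edge joins different components. If $\Omega$ has $k$ components, then $\mathbf v$ is constant on each and takes $k$ distinct values. This proves (iv).

By \eqref{eq:band}, the nonzero entries of $Z$ are uniformly $(1+o(1))/K$ in probability. Up to normalization and factors $1+o(1)$, the forms \eqref{eq:forms} are therefore
\[
\cE_n(u):=\frac{m^{2/d}}n\sum_{x\in X_n}|\nabla_Ku(x)|^2=h^{d-2}E(u;\cD),\qquad
\|u\|_n^2:=\frac1{nK}\sum_{x\in X_n}\sum_{y\in\cN(x)}u(y)^2.
\]

\emph{Step 1: test functions.} Fix $\epsilon>0$. For each coordinate vector $\omega_i$, choose a cylinder function $\varphi_i$ such that $\nabla_K(\omega_i+u_{\varphi_i})(0)$ is within $\epsilon/\sqrt d$ of $g_{\omega_i}$ in $L^2(\PP)$. For $f\in C^\infty(\R^d)$, define
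\[
T_\epsilon f(y):=f(y)+hq(y)^{-1/d}\sum_i\partial_if(y)\,\varphi_i\big(h^{-1}q(y)^{1/d}(Y_m-y)\big).
\]
We use the two-point argument of \cite{PY}. If $x$ is a data point that is not an anchor, then $h^{-1}q(x)^{1/d}(Y_m-x)$ converges in law to a unit Poisson process independent of $x$. By continuity, $h^{-2}|\nabla_KT_\epsilon f(x)|^2$ converges in law to
\[
q(x)^{-2/d}\Big|\sum_i\partial_if(x)\nabla_K(\omega_i+u_{\varphi_i})(0)\Big|^2.
\]
For two such data points the convergence is joint, and the limits are independent. At every data point the variable is at most $C_{f,\epsilon}(1+h^{-2}\max_{y\in\cN(x)}|x-y|^2)$, which has bounded moments of all orders. The anchors are a vanishing fraction of the data. Computing the mean and variance, we find that $\cE_n(T_\epsilon f)$ converges in probability to a constant, with
\begin{equation}\label{eq:upper}
\lim\cE_n(T_\epsilon f)\le(\sqrt\sigma+\epsilon)^2\cE(f).
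\end{equation}

\emph{Step 2: local lower bounds.} Given $\psi,L,\epsilon$, put $\tilde u(x):=\mathsf S_Lu(x/h)$. Call $x\in\Omega$ \emph{good} if $B(x,3Lh)\subset\Omega$ and every $u$ satisfies
\begin{equation}\label{eq:good}
\sigma q(x)^{1-2/d}|\nabla\tilde u(x)|^2\le(1+\epsilon)h^{-2}|B_L|^{-1}E(u;B(x/h,L)).
\end{equation}
For fixed $x$ and $L$, the rescaled anchors in $B(x/h,3L)$, translated to the origin, converge in total variation to a Poisson process of intensity $q(x)$. They determine $\cN$ on $B(x/h,L)$ provided that this ball contains $K$ anchors. Consider the finitely many cells of positive volume in this ball on which $\cN$ is constant. Since $\rho\to\infty$, the number of data points in each cell, divided by $\rho$, converges in probability to $q(x)$ times its volume.

By Lemma~\ref{lem:cell} and scaling, $\limsup_n\PP(x\text{ is not good})$ tends to $0$ as $L\to\infty$, uniformly in $x\in\Omega$. So we can make the limiting expected volume of the set of points that are not good as small as we wish by choosing $L$ large.

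\emph{Step 3: reduction to deterministic sequences.} Fix $\epsilon_0>0$. For each $j\ge1$, take $\epsilon_j:=2^{-j}$ and a function $\psi$ whose average $c_j$ over $B_1$ is at least $1-\epsilon_j$. Then take $L\ge\|\nabla\psi\|_\infty$ so large that the limiting expected volume in Step 2 is less than $\epsilon_08^{-j}$.

Markov's inequality and a diagonal argument give events of probability at least $1-\epsilon_0$, for all large $n$, such that every sequence of outcomes chosen from these events has the following properties:
\begin{itemize}
\item the events of Appendix~\ref{app:prelim} hold, $\Theta_n$ is bounded, and the nonzero entries of $Z$ are $(1+o(1))/K$;
\item for each $j$, the points that are not good for the $j$th parameters eventually have volume at most $\epsilon_j$;
\item the empirical measure $\nu_n$ of $X_n$ converges weakly to $\nu$;
\item \eqref{eq:upper} holds for all $\epsilon=\epsilon_j$ and $f\in\mathcal F$, and $\int|f_i-f|^2d\nu_n\to\int|f_i-f|^2d\nu$ for all $i$ and $f\in\mathcal F$.
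\end{itemize}
Here $\mathcal F$ is the set of polynomials with rational coefficients, which is dense in $H^1(\Omega)$. Since $\epsilon_0$ is arbitrary, it suffices to prove the limits in (i)--(iii) along every such sequence. Constants may now depend on $\epsilon_0$.

\emph{Step 4: compactness.} Put $Iu(x):=\bar u(x/h)$. By \eqref{eq:sob} and \eqref{eq:interp},
\begin{equation}\label{eq:compact}
\|\nabla Iu\|_{L^p(\Omega)}^2\le C\cE_n(u),\qquad h^d\sum_z(\osc_zu)^2\le Ch^{2/3}\cE_n(u).
\end{equation}
Take a nonconstant $f\in\mathcal F$. Then $IT_{\epsilon_j}f\to f$ uniformly, so $\|\nabla f\|_{L^p}^2\le C(\sqrt\sigma+\epsilon_j)^2\cE(f)$ for every $j$. Hence $\sigma>0$.

Suppose that $\cE_n(u_n)$ is bounded. By \eqref{eq:data}, \eqref{eq:interp} and \eqref{eq:compact}, every $f\in C(\overline\Omega)$ satisfies
\begin{equation}\label{eq:compare}
\frac1n\sum_{x\in X_n}\max_{y\in\cN(x)}|u_n(y)-f(x)|^2\le C\|Iu_n-f\|_{L^2}^2+o(1).
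\end{equation}
Suppose that $\|u_n\|_n$ is also bounded. After subtracting its mean on each component of $\Omega$, $Iu_n$ is bounded in $W^{1,p}$, and hence in $L^2$. Applying \eqref{eq:compare} to these centered functions with $f=0$ shows that the means are bounded too. So a subsequence of $Iu_n$ converges in $L^2$ to some $f\in W^{1,p}$. Approximating the limits by continuous functions in \eqref{eq:compare} shows that discrete inner products of such sequences converge to the inner products of their limits in $L^2(\nu)$.

\emph{Step 5: the lower bound.} For such a subsequence, we claim that
\begin{equation}\label{eq:lower}
f\in H^1(\Omega)\qquad\text{and}\qquad\sigma\cE(f)\le\liminf\cE_n(u_n).
\end{equation}
Use the $j$th parameters of Step 3. Write $u_n^\sharp=\bar u_n+(u_n^\sharp-\bar u_n)$, and use \eqref{eq:sob}, \eqref{eq:interp} and $L\ge\|\nabla\psi\|_\infty$. This bounds $\nabla\tilde u_n$ in $L^p$ on compact subsets of $\Omega$, for large $n$, by a constant independent of $j$. Also $\tilde u_n\to c_jf$ locally in $L^2$.

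Let $\zeta\in C_c(\Omega;\R^d)$. Integrate \eqref{eq:good} over the good points, and use $|\nabla\tilde u_n|^2\ge2\zeta\cdot\nabla\tilde u_n-|\zeta|^2$. H\"older's inequality controls the integral of the last expression over the other points. We obtain
\[
(1+\epsilon_j)\liminf\cE_n(u_n)\ge\sigma\int_\Omega\big(2c_j\zeta\cdot\nabla f-|\zeta|^2\big)q^{1-2/d}\,dx-C_\zeta\epsilon_j^{1-1/p}.
\]
Letting $j\to\infty$ and taking the supremum over $\zeta$ proves \eqref{eq:lower}.

\emph{Step 6: eigenpairs and clusters.} The map $T_\epsilon$ is linear, and $T_\epsilon f=f+O(h)$ on $Y_m$. So \eqref{eq:upper}, polarization and the min--max principle give $\limsup m^{2/d}\lambda_j\le\sigma\mu_j$. By Step 4, the first $j$ normalized eigenvectors of \eqref{eq:forms} converge along subsequences to orthonormal functions. Applying \eqref{eq:lower} to their linear combinations gives $\liminf m^{2/d}\lambda_j\ge\sigma\mu_j$. This proves (i).

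The $i$th limit function has energy $\cE$ at most $\mu_i$ and is orthogonal to the earlier ones. By induction, it is an eigenfunction for $\mu_i$. Since $\mu_k<\mu_{k+1}$, the first $k$ limits form $O\mathbf f$ for some orthogonal matrix $O$. The value $(Zu)(x)$ is an average of $u$ over $\cN(x)$. So (ii) follows from \eqref{eq:compare} on approximating each $f_i$ from $\mathcal F$.

For (iii) we use the stability of $k$-means; see \cite[Section~4]{GL} and \cite{GTS}. Suppose that probability measures on $\R^k$ converge in quadratic Wasserstein distance to a measure whose support has at least $k$ points. Then their optimal $k$-tuples of centers are precompact, and every limit tuple is optimal for the limit measure. Under that measure, the Voronoi cells of an optimal tuple have positive mass and null boundaries.

By (ii), after applying orthogonal maps, $\mathbf v_\#\nu_n\to\mathbf f_\#\nu$ in this distance. The support of the limit spans $\R^k$, so it has at least $k$ points. Pass to a subsequence along which the centers converge. For fixed $\epsilon>0$ and large $n$, a data point $x$ can be mislabeled only if $|\mathbf v(x)-\mathbf f(x)|>\epsilon$, or $|\mathbf f(x)|>1/\epsilon$, or $\mathbf f(x)$ is within $2\epsilon$ of a limiting Voronoi boundary. The limiting proportion of such points tends to $0$ with $\epsilon$. This proves (iii).
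\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Gale's lemma \cite{Gale} provides $2K+d-1$ distinct unit vectors $t_i\in\R^d$ such that every open hemisphere contains at least $K$ of them. This property is preserved if we apply an invertible linear map and renormalize. Stretch along a unit vector $\omega$ that is orthogonal to none of them. We may then assume that each $t_i$ is within $1/4$ of $\omega$ or of $-\omega$, and there are at least $K$ of each kind. By compactness, there is $c_0\in(0,1]$ such that every unit vector has inner product at least $c_0$ with at least $K$ of the $t_i$.

Choose $\epsilon<c_0/8$ so that the balls $B(t_i,\epsilon)$ are disjoint, and put $r:=4/c_0$. Suppose that $B_r$ contains exactly $N$ data points, all of them anchors: a set $S$ of $K$ points in $B_\epsilon$, and one point in each $B(t_i,\epsilon)$. We check that $S$ is an island. Each $x\in S$ has $\cN(x)=S$. Each of the other anchors in $B_r$ has $K$ anchors within distance $1/2+2\epsilon$, and is at distance at least $1-2\epsilon$ from $S$. Finally, if $|x|\ge r$, then at least $K$ of the surrounding anchors $t$ satisfy
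\[
|x-t|^2-|x-s|^2\le4-2|x|(c_0-2\epsilon)<0\qquad\text{for all }s\in S.
\]

Place $\lfloor cn\rfloor$ disjoint balls of radius $rn^{-1/d}$ in $\Omega$. Let $\Xi_n$ count those that contain a translated and rescaled configuration of this kind. For $l$ specified balls $B^1,\dots,B^l$, the probability that they all do so is
\[
\frac{m!}{(m-lN)!}\,\pi_1\cdots\pi_l\,\Big(1-\sum_{i\le l}\nu(B^i)\Big)^{n-lN}.
\]
Here $\pi_i$ is the product of the masses of the small balls in $B^i$, with the central one taken $K$ times, divided by $K!$. It is of order $n^{-N}$. For fixed $l$, the displayed probability is uniformly $1+o(1)$ times the product of the individual probabilities, each of which is of order $(m/n)^N$. Hence $\E\Xi_n$ is of order $m^N/n^{N-1}$, and the $l$th factorial moment of $\Xi_n$ is $(1+o(1))(\E\Xi_n)^l$.

If $\E\Xi_n\to\infty$ along a subsequence, then Chebyshev's inequality gives $\Xi_n\to\infty$ in probability along it. If $\E\Xi_n$ has a finite positive limit along a subsequence, then $\Xi_n$ has a Poisson limit with that mean. This proves the claims about islands.

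When there are $j$ islands we have $\lambda_j=0$, so (i) fails if $\mu_j>0$. When there are $k$ islands, their normalized indicators are valid choices for $v_1,\dots,v_k$. All but $kK$ data points are then embedded at the origin and receive the same label. By the facts on $k$-means quoted above, the clusters of all continuum clusterings contain, asymptotically, a proportion of the data that is bounded away from zero. Hence LSC is not consistent.
\end{proof}

\section{Further comments on consistency}\label{app:further}

Islands make the eigenvalue $0$ degenerate. The failure of clustering in Theorem~\ref{thm:converse} therefore means that valid executions of Algorithm~1 fail. The failure of eigenvalue convergence involves no choice of eigenvectors.

The theorems concern anchors drawn uniformly from the data, and bandwidths that are large compared with the anchor spacing. They do not cover anchors computed by $k$-means, or bandwidths of order $m^{-1/d}$. We also assume a $C^2$ boundary, where \cite{dKH} assumes a Lipschitz one. Smoothness is used to compare $\Omega$ locally with a half-space. Lemma~\ref{lem:moments}(ii) then shows that the threshold is set by the interior of the domain.

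\end{document}
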